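# On products of complex extrapolated Cayley transforms: the sharp leading constant for convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathscr F(A)=(I+A)^{-1}(I-A)$ be the Cayley transform, and let $\mathscr H$ be a compact convex set, not a single point, with $0\notin\mathscr H$. When $\mathscr H$ is the convex hull of the spectrum of $A$, Hadjidimos and Tzoumas found the complex $\omega$ that minimizes the spectral radius of $\mathscr F(\omega A)$. We treat products $\mathscr F(\omega_1A)\cdots\mathscr F(\omega_kA)$ and bound their Euclidean norm as well. Put $t=h^{-k/2}$, where the complement of $\mathscr H\cup(-\mathscr H)$ is conformally equivalent to $1<|w|<h$. It is known that no parameters bring the worst-case spectral radius below $t$. We prove that for every $k$ there exist parameters for which the product has norm at most $2t+\frac92t^3$ for all matrices with numerical range in $\mathscr H$. The bound is $2t$ if $\mathscr H$ is symmetric about a line through the origin. For each $k$, the coefficient $2$ is the smallest one valid for all $\mathscr H$. The same argument lowers the leading constant in the Rubin–Townsend–Wilber bound for the Zolotarev numbers of two disjoint compact convex sets from $9$ to the best possible value $4$. It gives the same leading constant for the ADI method with non-normal coefficients whose numerical ranges lie in these sets.

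*AMS classification:* Primary 65F10; Secondary 15A60, 30E10, 41A20

*Keywords:* Cayley transform; Extrapolation; Numerical range; Zolotarev number; Faber transform; Condenser; ADI method

## 1. Introduction and preliminaries

Products of extrapolated Cayley transforms govern the error of alternating direction implicit (ADI) methods with variable parameters (see [19]). We first fix the terminology. Throughout, $\sigma(A)$, $\rho(A)$ and $\|A\|$ denote the spectrum, the spectral radius and the Euclidean operator norm of $A$, and $W(A)=\{x^HAx:\|x\|=1\}$ is its numerical range.

**Definition 1.1.** Let $A\in\mathbb C^{n,n}$ and $\boldsymbol\omega=(\omega_1,\dots,\omega_k)\in(\mathbb C\setminus\{0\})^k$, with $-1\notin\sigma(\omega_jA)$ for all $j$. The *$k$-fold extrapolated Cayley transform* of $A$ is

$$F_{\boldsymbol\omega}(A):=\prod_{j=1}^k(I+\omega_jA)^{-1}(I-\omega_jA).\tag{1.1}$$

**Definition 1.2.** A subset of $\mathbb C$ is *admissible* if it is compact and convex and contains more than one point. Segments are allowed. If $\mathscr H_1,\mathscr H_2$ are disjoint admissible sets, $h(\mathscr H_1,\mathscr H_2)$ is the number $h>1$ for which $\overline{\mathbb C}\setminus(\mathscr H_1\cup\mathscr H_2)$ is conformally equivalent to the annulus $1<|w|<h$.

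**Main Assumption:** $\mathscr H$ is an admissible set and $0\notin\mathscr H$.

By convexity, $\mathscr H$ and $-\mathscr H$ are then disjoint.

**Problem I:** Under the Main Assumption, estimate for every $k\ge1$ the quantities

$$\rho_k(\mathscr H):=\inf_{\boldsymbol\omega}\ \max_{a\in\mathscr H}\ \prod_{j=1}^k\left|\frac{1-\omega_ja}{1+\omega_ja}\right|,\qquad N_k(\mathscr H):=\inf_{\boldsymbol\omega}\ \sup_{W(A)\subset\mathscr H}\|F_{\boldsymbol\omega}(A)\|.\tag{1.2}$$

The supremum is over matrices of all orders, and an undefined transform counts as $+\infty$. Matrices of order one show that $\rho_k\le N_k$.

Hadjidimos and Tzoumas [11] determined $\rho_1(\mathscr H)$ and the optimal parameter for every convex polygon, by means of an optimal capturing circle. Bai and Hadjidimos [2] bounded the norm of a single transform. For general $k$, the closest result that we know is that of Rubin, Townsend and Wilber [16], which is recalled in Section 2. It concerns scalar rational functions that are not required to have the form (1.1). Our main result is the following.

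**Theorem 1.1.** *Under the Main Assumption, let $k\ge1$ and $t:=h(\mathscr H,-\mathscr H)^{-k/2}$. There exist $\omega_1,\dots,\omega_k$, with $1/\omega_j\in\mathscr H$, and a number $\theta<1$, all depending only on $\mathscr H$ and $k$, such that*

$$\|F_{\boldsymbol\omega}(A)\|\le\theta\ \text{ if }W(A)\subset\mathscr H,\qquad \rho(F_{\boldsymbol\omega}(A))\le\theta\ \text{ if }\sigma(A)\subset\mathscr H,\tag{1.3}$$

*and*

$$t\le\rho_k(\mathscr H)\le N_k(\mathscr H)\le\theta\le\min\left\{2t+\tfrac92t^3,\ 2.64\,t\right\}.\tag{1.4}$$

*Moreover:*

(i) *If $\mathscr H$ is symmetric about a line through the origin, the parameters can be chosen so that $\theta\le2t$. If this line is the real axis, they can at the same time be chosen real or in conjugate pairs.*

(ii) *For each fixed $k$, the segments $\mathscr H=[a_1,a_2]\subset(0,\infty)$ satisfy $t\to0$ and $\rho_k(\mathscr H)/t\to2$ as $a_2/a_1\to1$. Hence the coefficient $2$ cannot be lowered in (1.4) or in (i).*

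The symmetry required in (i) holds for the numerical range of every real matrix.

To compare with [11], let $\mathscr H$ be a polygon and let $\mathscr D$ be the disk bounded by its optimal capturing circle. Then $h(\mathscr D,-\mathscr D)=\rho_1(\mathscr H)^{-2}$. Since $\mathscr H$ is a proper subset of $\mathscr D$, strict monotonicity of the conformal modulus gives $h(\mathscr H,-\mathscr H)^{-1/2}<\rho_1(\mathscr H)$. So, as $k$ grows, the bound (1.4) is exponentially smaller than the value $\rho_1(\mathscr H)^k$ obtained by repeating the optimal single parameter.

Section 2 states a two-set version of Problem I and recalls a rational function with prescribed poles whose norm at $A$ is at most $2$. In Section 3 the poles are chosen by a fixed point argument, so that the functions belonging to the two sets have a constant product. Section 4 estimates that constant through an energy identity and proves Theorem 1.1. Section 5 applies the results to matrix equations, and Section 6 contains further remarks and open points. The appendix proves the known estimates used in Section 2.

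## 2. A more general problem and the Faber transform

It is convenient to replace $\mathscr H$ and $-\mathscr H$ by two unrelated sets.

**Problem II:** For disjoint admissible sets $\mathscr H_1,\mathscr H_2$ and $k\ge1$, estimate

$$Z_k^W(\mathscr H_1,\mathscr H_2):=\inf_R\ \sup_{W(A)\subset\mathscr H_1,\ W(B)\subset\mathscr H_2}\|R(A)\|\,\|(1/R)(B)\|,\tag{2.1}$$

where $R$ runs over the rational functions of degree at most $k$ with no poles in $\mathscr H_1$ and no zeros in $\mathscr H_2$.

Restricting $A$ and $B$ to scalars gives the classical *Zolotarev number* $Z_k\le Z_k^W$. Write $h=h(\mathscr H_1,\mathscr H_2)$. Gonchar [10] proved that

$$Z_k\ge h^{-k},\qquad \lim_{k\to\infty}Z_k^{1/k}=h^{-1}.\tag{2.2}$$

For two disks, $Z_k=h^{-k}$ (Starke [18]). For $\mathscr H_1=-\mathscr H_2=[a_1,a_2]\subset(0,\infty)$, Zolotarev's solution gives

$$\frac{4h^{-k}}{(1+h^{-2k})^4}\le Z_k\le4h^{-k}\tag{2.3}$$

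(see Beckermann and Townsend [6, Section 3]). Following a construction of Ganelius, Rubin, Townsend and Wilber [16, Theorem 1.2] obtained $Z_k\le(9+o(1))h^{-k}$ as $k\to\infty$, for convex sets with nonempty interior. Crouzeix's inequality $\|R(A)\|\le2\max_{W(A)}|R|$, recently proved by Jin [12] and by Lorist and Schwenninger [14], turns this into $Z_k^W\le(36+o(1))h^{-k}$. Theorem 4.2 below replaces both $9$ and $36$ by $4$, with an explicit remainder valid for all $k$.

Let $\mathscr K$ be admissible, put $\mathscr K^c:=\overline{\mathbb C}\setminus\mathscr K$, and let $\phi$ map $\mathscr K^c$ conformally onto $|w|>1$ with $\phi(\infty)=\infty$. Let $q(z)=\prod_{j=1}^k(z-\zeta_j)$ have no zeros in $\mathscr K$. With $w_j:=\phi(\zeta_j)$, set

$$b(w):=\prod_{j=1}^k|w_j|\,\frac{w-1/\overline{w_j}}{w-w_j},\qquad f:=b\circ\phi,\qquad\beta:=\prod_{j=1}^k\frac1{|w_j|},\qquad\Lambda:=\beta+\frac1\beta>2.\tag{2.4}$$

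Here $b$ is a Blaschke product with $b(0)=\beta$ and $b(\infty)=1/\beta$. The function $f$ does not depend on the choice of $\phi$. It satisfies $|f|>1$ in $\mathscr K^c$, and $|f(z)|\to1$ as $z\to\partial\mathscr K$. Its poles are exactly the zeros of $q$, with the same multiplicities.

Let $r$ be $\Lambda$ plus the sum of the principal parts of $f$ at its poles. This is the only rational function without poles in $\mathscr K$ for which

$$g:=r-f\ \text{ is holomorphic in }\mathscr K^c\quad\text{and}\quad g(\infty)=\beta.\tag{2.5}$$

It has the form $r=\Lambda p/q$, where $p$ is monic of degree $k$ and has no zero in common with $q$.

**Definition 2.1.** We write $T_{\mathscr K}q:=p$. We denote by $\mathscr P(\mathscr K)$ the set of monic polynomials of degree $k$ with all zeros in $\mathscr K$. If $S$ is an isometry of the plane, $q^S$ is the monic polynomial whose zeros are the images under $S$ of those of $q$.

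For $1<s<\min_j|w_j|$ let $\Gamma_s$ be the curve $|\phi|=s$. By (2.5) and Cauchy's formula,

$$r(z)=\beta+\frac1{2\pi\imath}\int_{\Gamma_s}\frac{f(\zeta)}{\zeta-z}\,d\zeta\qquad\text{for }z\text{ inside }\Gamma_s.\tag{2.6}$$

Thus $r$ is the Faber transform of $b$, with the constant term doubled.

**Lemma 2.1.** *With the above notation:*

(a) *$\|r(A)\|\le2$ whenever $W(A)\subset\mathscr K$.*

(b) *$|g|\le1$ in $\mathscr K^c$.*

*Note:* Lemma 2.1 is not new. Part (a) is a case of a theorem of Beckermann and Reichel [5], which extends [3]. Part (b) follows from the argument of Kövari and Pommerenke [13] for Faber polynomials. Appendix A proves both. That the Faber transform preserves rationality goes back to Ellacott [8], and Faber techniques with prescribed poles were applied to matrix equations in [4,7].

**Lemma 2.2.** *The polynomial $T_{\mathscr K}q$ belongs to $\mathscr P(\mathscr K)$ and depends continuously on $q$. For every isometry $S$,*

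$$T_{S\mathscr K}(q^S)=(T_{\mathscr K}q)^S,\tag{2.7}$$

*and the data $(\mathscr K,q)$ and $(S\mathscr K,q^S)$ give the same $\Lambda$.*

**Proof.** In $\mathscr K^c$ we have $|g|\le1<|f|$, so $r=f+g$ has no zeros there. Hence $p\in\mathscr P(\mathscr K)$.

The same $s$ can be used in (2.6) for all polynomials near a given $q$. So $p(z)=q(z)r(z)/\Lambda$ is continuous in $q$ for each $z\in\mathscr K$. Interpolation at $k+1$ points of $\mathscr K$ shows that the coefficients of $p$ are continuous in $q$.

If $S$ preserves orientation, the functions belonging to $(S\mathscr K,q^S)$ are $f\circ S^{-1}$ and $r\circ S^{-1}$, by (2.4) and (2.5). If $S$ reverses orientation, they are the complex conjugates of these. This gives the remaining assertions. □

## 3. The choice of the parameters

Let $\mathscr H_1,\mathscr H_2$ be disjoint admissible sets and write $T_i:=T_{\mathscr H_i}$. By Lemma 2.2, $T_1$ maps $\mathscr P(\mathscr H_2)$ continuously into $\mathscr P(\mathscr H_1)$, and $T_2$ maps $\mathscr P(\mathscr H_1)$ continuously into $\mathscr P(\mathscr H_2)$.

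**Definition 3.1.** A pair $(p_1,p_2)\in\mathscr P(\mathscr H_1)\times\mathscr P(\mathscr H_2)$ is *balanced* if $T_1p_2=p_1$ and $T_2p_1=p_2$.

For a balanced pair, let $f_1,g_1,r_1,\beta_1,\Lambda_1$ be the objects of Section 2 for the data $(\mathscr H_1,p_2)$, and let $f_2,g_2,r_2,\beta_2,\Lambda_2$ be those for $(\mathscr H_2,p_1)$. Then

$$r_1=\Lambda_1\frac{p_1}{p_2},\qquad r_2=\Lambda_2\frac{p_2}{p_1},\qquad r_1r_2=\lambda:=\Lambda_1\Lambda_2>4.\tag{3.1}$$

Lemma 2.1(a) therefore applies both to $R:=p_1/p_2$ and to its reciprocal:

$$\|R(A)\|\le\frac2{\Lambda_1}\ \text{ if }W(A)\subset\mathscr H_1,\qquad\|(1/R)(B)\|\le\frac2{\Lambda_2}\ \text{ if }W(B)\subset\mathscr H_2.\tag{3.2}$$

**Theorem 3.1.** *Let $\mathscr H_1,\mathscr H_2$ be disjoint admissible sets and let $k\ge1$.*

(a) *A balanced pair exists.*

(b) *If $\mathscr H_2=S\mathscr H_1$ for an isometry $S$ with $S\circ S=\mathrm{id}$, there is a balanced pair with $p_2=p_1^S$ and $\Lambda_1=\Lambda_2$.*

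(c) *If, in (b), $S(z)=-z$ and $\mathscr H_1$ is symmetric about the real axis, then $p_1$ can also be taken to have real coefficients.*

**Proof.** We first show that every continuous map $T:\mathscr P(\mathscr H_1)\to\mathscr P(\mathscr H_1)$ has a fixed point. Identify monic polynomials of degree $k$ with their coefficient vectors in $\mathbb C^k$. Let $\Pi$ replace each zero of a polynomial by the nearest point of $\mathscr H_1$. The nearest point map of a compact convex set is continuous, and the multiset of zeros depends continuously on the coefficients. So $\Pi$ is a continuous retraction of $\mathbb C^k$ onto the compact set $\mathscr P(\mathscr H_1)$.

Take a closed ball, centered at $0$, that contains $\mathscr P(\mathscr H_1)$. By Brouwer's theorem, $T\circ\Pi$ has a fixed point in this ball. The fixed point lies in $\mathscr P(\mathscr H_1)$, so it is fixed by $T$.

For (a), take a fixed point $p_1$ of $T_1\circ T_2$ and put $p_2=T_2p_1$.

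For (b), take a fixed point $p_1$ of $T:p\mapsto T_1(p^S)$ and put $p_2=p_1^S$. Then $T_1p_2=p_1$. By Lemma 2.2,

$$T_2p_1=T_{S\mathscr H_1}(p_2^S)=(T_1p_2)^S=p_2\quad\text{and}\quad\Lambda_2=\Lambda_1.$$

In case (c), $\Pi$ commutes with conjugation of the coefficients, and by (2.7) so does the map $T$ used for (b). Brouwer's theorem can then be applied in the intersection of the ball with $\mathbb R^k$. □

## 4. The energy of a balanced pair and the main estimates

In view of (3.2), it remains to bound $\lambda$ from below. For compactly supported real measures write

$$\mathscr I(\mu,\nu):=-\iint\log|z-\zeta|\,d\mu(z)\,d\nu(\zeta),\qquad\mathscr I(\mu):=\mathscr I(\mu,\mu).$$

Two classical facts are needed. The first is the energy characterization of the modulus (Bagby [1]; see also [17, Chapter VIII]). If $\nu_1,\nu_2$ are probability measures of finite energy on $\mathscr H_1,\mathscr H_2$, respectively, then

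$$\mathscr I(\nu_1-\nu_2)\ge\log h(\mathscr H_1,\mathscr H_2).\tag{4.1}$$

The second is the balayage formula [17, Section II.4]. Let $\mathscr K$ be admissible, let $G$ be the Green function of $\mathscr K^c$, extended by zero to $\mathscr K$, and let $m_a$ be the harmonic measure of $\mathscr K^c$ at a finite point $a\notin\mathscr K$. Then

$$\int\log|z-\zeta|\,dm_a(\zeta)=\log|z-a|+G(z,a)-G(\infty,a),\qquad z\in\mathbb C.\tag{4.2}$$

The value at $z=a$ is taken by continuity. There are no exceptional boundary points, since $\mathscr K$ is a nondegenerate continuum. In the notation of (2.4), $\sum_jG(z,\zeta_j)=\log|f(z)|$ for $z\in\mathscr K^c$.

Fix a balanced pair. Let $\tau_i$ be the counting measure of the zeros of $p_i$. Let $\mu_1$ be the sum of the harmonic measures of $\mathscr H_1^c$ at the zeros of $p_2$, and let $\mu_2$ be the sum of the harmonic measures of $\mathscr H_2^c$ at the zeros of $p_1$. Multiplicities are counted throughout. Both $\tau_i$ and $\mu_i$ have mass $k$ and are carried by $\mathscr H_i$. Put

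$$\eta_i:=\tau_i-\mu_i,\qquad J:=\mathscr I(\eta_1,\eta_2),\qquad u_i:=\log\left|\frac{r_i}{f_i}\right|=\log\left|1+\frac{g_i}{f_i}\right|.\tag{4.3}$$

The number $J$ is finite because the two sets are a positive distance apart. The function $g_i/f_i$ is holomorphic and of modulus less than $1$ in $\mathscr H_i^c$, so $u_i$ is harmonic there. Also, $u_1$ vanishes at the zeros of $p_2$, which are the poles of $f_1$. Likewise $u_2$ vanishes at the zeros of $p_1$.

**Theorem 4.1.** *Every balanced pair satisfies*

$$J=\int u_1\,d\mu_2=\int u_2\,d\mu_1,\qquad\mathscr I(\mu_1-\mu_2)=k\log\lambda-2J.\tag{4.4}$$

*Consequently, with $h=h(\mathscr H_1,\mathscr H_2)$,*

$$\lambda\ge h^ke^{2J/k}.\tag{4.5}$$

**Proof.** Let $V_i(z):=\int\log|z-\zeta|\,d\mu_i(\zeta)$. Summing (4.2) over the zeros of $p_2$ gives $V_1=\log|\beta_1p_2|$ on $\mathscr H_1$ and $V_1=\log|\beta_1p_2f_1|$ outside $\mathscr H_1$. By (3.1), $p_2f_1=\Lambda_1p_1f_1/r_1$. The same holds with the indices interchanged, so

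$$\begin{aligned}
V_1&=\log|\beta_1p_2|,& V_2&=\log|\beta_2\Lambda_2p_2|-u_2&&\text{on }\mathscr H_1,\\
V_2&=\log|\beta_2p_1|,& V_1&=\log|\beta_1\Lambda_1p_1|-u_1&&\text{on }\mathscr H_2.
\end{aligned}\tag{4.6}$$

In particular $V_i$ is bounded on $\mathscr H_i$, so $\mu_i$ has finite energy.

For $z\in\mathscr H_2$, (4.6) gives

$$\int\log|z-\zeta|\,d\eta_1(\zeta)=\log|p_1(z)|-V_1(z)=u_1(z)-\log(\beta_1\Lambda_1).$$

The measure $\eta_2$ has total mass zero, and $\int u_1\,d\tau_2=0$. Hence $J=-\int u_1\,d\eta_2=\int u_1\,d\mu_2$. By symmetry, $J=\int u_2\,d\mu_1$ as well.

Next put $c:=\log(\beta_1/\beta_2)$. By (4.6),

$$V_1-V_2=c-\log\Lambda_2+u_2\ \text{ on }\mathscr H_1,\qquad V_1-V_2=c+\log\Lambda_1-u_1\ \text{ on }\mathscr H_2.$$

Therefore

$$\mathscr I(\mu_1-\mu_2)=\int(V_1-V_2)\,d(\mu_2-\mu_1)=k\log(\Lambda_1\Lambda_2)-2J.$$

By (4.1), applied to $\nu_i=\mu_i/k$, the left-hand side is at least $k^2\log h$. This proves (4.5). □

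The next two lemmas bound $J$ from below. The first holds without any symmetry.

**Lemma 4.1.** *Every balanced pair satisfies $J\ge-k\log\left(1+\dfrac4{\pi\lambda}\right)$.*

**Proof.** On $\mathscr H_2$, relation (3.1) gives

$$\frac{f_1}{r_1}=1-\frac{g_1}{r_1}=1-\frac{g_1r_2}{\lambda}.$$

Since $|g_1|\le1$ there, $-u_1\le\log(1+|r_2|/\lambda)$. By (4.4) and the concavity of the logarithm,

$$-J\le k\log\left(1+\frac1{k\lambda}\int|r_2|\,d\mu_2\right).\tag{4.7}$$

Let $P$ be the harmonic function in the unit disk with boundary values $|1+\xi|$. Subharmonicity gives $|1+\xi|\le P(\xi)$ in the disk, and

$$P(0)=\frac1{2\pi}\int_{-\pi}^{\pi}2\cos\frac\varphi2\,d\varphi=\frac4\pi.$$

The function $v:=P\circ(g_2/f_2)$ is bounded and harmonic in $\mathscr H_2^c$, and $v\ge|1+g_2/f_2|=|r_2|/|f_2|$. At the boundary of $\mathscr H_2$, the function $r_2$ is continuous and $|f_2|\to1$. By the maximum principle, $v(a)\ge\int|r_2|\,dm_a$ for every $a\notin\mathscr H_2$, where $m_a$ is the harmonic measure of $\mathscr H_2^c$.

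At a zero $a$ of $p_1$ we have $v(a)=P(0)$. Summing over these zeros gives $\int|r_2|\,d\mu_2\le4k/\pi$. Insert this in (4.7). □

The second lemma uses reflection positivity of the logarithmic kernel. This is a standard device; see, e.g., Frank and Lieb [9] for Riesz kernels.

**Lemma 4.2.** *Let $S$ be the reflection in a straight line. If $\mathscr H_2=S\mathscr H_1$ and the balanced pair satisfies $p_2=p_1^S$, then $J\ge0$.*

**Proof.** The two sets are disjoint, so $\mathscr H_1$ does not meet the line. After a rigid motion we may assume that $S(z)=-\overline z$ and that $\mathscr H_1$ lies in $\operatorname{Re}z>0$. Harmonic measure is invariant under reflections, so $\eta_2$ is the image of $\eta_1$ under $S$. Thus

$$J=-\iint\log|z+\overline\zeta|\,d\eta_1(z)\,d\eta_1(\zeta).$$

For $\operatorname{Re}x>0$ we have

$$-\log|x|=\operatorname{Re}\int_0^\infty\left(e^{-xy}-e^{-y}\right)\frac{dy}y,$$

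with absolute convergence, uniformly for $x$ in compact subsets of the half-plane. Since $\eta_1$ is real and has total mass zero, Fubini's theorem gives

$$J=\int_0^\infty\left|\int e^{-yz}\,d\eta_1(z)\right|^2\frac{dy}y\ge0.\qquad\square$$

These estimates give our answer to Problem II.

**Theorem 4.2.** *Let $\mathscr H_1,\mathscr H_2$ be disjoint admissible sets, $k\ge1$, $h=h(\mathscr H_1,\mathscr H_2)$ and $t=h^{-k/2}$. For every balanced pair, the number $\theta:=2/\sqrt\lambda<1$ satisfies*

$$\theta\le\min\left\{2t+\tfrac92t^3,\ 2.64\,t\right\},\tag{4.8}$$

$$h^{-k}\le Z_k\le Z_k^W\le\theta^2\le\min\left\{4h^{-k}+21h^{-2k},\ 7h^{-k}\right\}.\tag{4.9}$$

*Under the assumptions of Lemma 4.2, $\theta\le2t$. In particular, if $\mathscr H_2$ is the mirror image of $\mathscr H_1$ in a line, then*

$$Z_k\le Z_k^W\le4h^{-k}.\tag{4.10}$$

**Proof.** The first three inequalities in (4.9) follow from (2.1), (2.2) and (3.2). By (4.5) and Lemma 4.1,

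$$h^k\le\lambda\left(1+\frac4{\pi\lambda}\right)^2,\qquad\text{that is,}\qquad\theta\le2t\left(1+\frac{\theta^2}\pi\right).\tag{4.11}$$

Since $\theta<1$, this gives $\theta\le2(1+1/\pi)t\le2.64\,t$, and hence $\theta^2\le7t^2$. Substituting in (4.11), we get $\theta\le2t+\frac{14}\pi t^3\le2t+\frac92t^3$. Squaring (4.11) and using $\theta^4\le\theta^2\le7t^2$, we also get

$$\theta^2\le4t^2+28\left(\frac2\pi+\frac1{\pi^2}\right)t^4\le4t^2+21t^4.$$

Under the assumptions of Lemma 4.2, (4.5) gives $\lambda\ge h^k$, that is, $\theta\le2t$. For mirror images such a pair exists by Theorem 3.1(b), and (4.10) follows. □

**Proof of Theorem 1.1.** Apply Theorem 3.1(b) with $\mathscr H_1=\mathscr H$ and $S(z)=-z$. Let $z_1,\dots,z_k\in\mathscr H$ be the zeros of $p_1$, and put $\omega_j:=1/z_j$. Then $p_2(z)=\prod_j(z+z_j)$ and

$$F_{\boldsymbol\omega}(z)=(-1)^k\frac{p_1(z)}{p_2(z)}.$$

Since $\Lambda_1=\sqrt\lambda$, (3.2) gives the norm bound in (1.3), with $\theta=2/\sqrt\lambda$. Applying this bound to scalars gives the bound for the spectral radius. The upper estimate in (1.4) is (4.8).

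For arbitrary parameters we have $F_{\boldsymbol\omega}(-z)=1/F_{\boldsymbol\omega}(z)$. Hence

$$Z_k(\mathscr H,-\mathscr H)\le\rho_k(\mathscr H)^2,\tag{4.12}$$

and the lower estimate in (1.4) follows from (2.2).

For (i), note that a rotation of $\mathscr H$ about the origin leaves $t$ unchanged and can be absorbed in the parameters. So we may assume that the line of symmetry is the real axis. Choose $p_1$ with real coefficients, by Theorem 3.1(c). Then $-\mathscr H$ and the zeros of $p_2$ are the mirror images, in the imaginary axis, of $\mathscr H$ and the zeros of $p_1$. Lemma 4.2 applies, and Theorem 4.2 gives $\theta\le2t$.

For (ii), let $\mathscr H=[a_1,a_2]$. From (2.3), (4.12) and (i),

$$\frac{2t}{(1+t^4)^2}\le\rho_k(\mathscr H)\le2t.$$

Taking all parameters equal to $1/a_1$ shows that $t\le\rho_k(\mathscr H)\to0$ as $a_2/a_1\to1$. Hence $\rho_k(\mathscr H)/t\to2$. □

*Note:* By (2.3), the same segments show that the coefficient $4$ in (4.9) and (4.10) cannot be lowered for any $k$.

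## 5. Matrix equations with non-normal coefficients

### 5.1. Introduction

Consider the Sylvester equation

$$AX-XB=C,\qquad W(A)\subset\mathscr H_1,\quad W(B)\subset\mathscr H_2,\tag{5.1}$$

where $\mathscr H_1,\mathscr H_2$ are disjoint admissible sets. With shifts $z_j\in\mathscr H_1$ and $\zeta_j\in\mathscr H_2$, the ADI method [19] reads

$$\begin{aligned}(A-\zeta_jI)X^{(j-\frac12)}&=X^{(j-1)}(B-\zeta_jI)+C,\\X^{(j)}(B-z_jI)&=(A-z_jI)X^{(j-\frac12)}-C,\qquad j=1,\dots,k.\end{aligned}\tag{5.2}$$

The solution $X$ is left unchanged by both half-steps. Subtracting, we obtain

$$X-X^{(k)}=R(A)\,(X-X^{(0)})\,(1/R)(B),\qquad R(z)=\prod_{j=1}^k\frac{z-z_j}{z-\zeta_j}.\tag{5.3}$$

### 5.2. Error bounds and singular values

Let $s_j(X)$ denote the $j$th largest singular value of $X$, taken as zero when $j$ exceeds the rank. The passage from ADI errors to singular values used below is standard (see [6]).

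**Theorem 5.1.** *In the setting of (5.1), let $k\ge1$, $h=h(\mathscr H_1,\mathscr H_2)$ and $\varepsilon_k:=\min\{4h^{-k}+21h^{-2k},\,7h^{-k}\}$. There are shifts, depending only on $k$, $\mathscr H_1$ and $\mathscr H_2$, such that*

$$\|X-X^{(k)}\|\le\varepsilon_k\|X-X^{(0)}\|.$$

*If $C$ has rank $m$, then $s_{km+1}(X)\le\varepsilon_k\|X\|$.*

*For the Lyapunov equation $AX+XA^H=C$, with $\mathscr H_1$ in the open right half-plane and $\mathscr H_2=\{-\overline z:z\in\mathscr H_1\}$, both statements hold with $\varepsilon_k=4h^{-k}$.*

**Proof.** Take as shifts the zeros of a balanced pair. In the Lyapunov case $B=-A^H$, and we take the pair of Theorem 3.1(b) with $S(z)=-\overline z$. The error bounds follow from (5.3), (3.2) and Theorem 4.2.

Eliminating the half-step in (5.2) gives

$$X^{(j)}=(A-\zeta_jI)^{-1}\left[(A-z_jI)X^{(j-1)}(B-\zeta_jI)+(\zeta_j-z_j)C\right](B-z_jI)^{-1}.$$

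So each step raises the rank by at most $m$. Starting from $X^{(0)}=0$, we get $s_{km+1}(X)\le\|X-X^{(k)}\|\le\varepsilon_k\|X\|$. □

Thus the bound $4h^{-k}$, known for Lyapunov equations with a Hermitian positive definite coefficient [6], holds with the same constant for every complex $A$ whose Hermitian part is positive definite. One only has to compute $h$ from an admissible set in the open right half-plane that contains $W(A)$.

### 5.3. The special case of a real segment

On a real segment the construction gives the classical optimum of Zolotarev and Wachspress [19] exactly.

**Theorem 5.2.** *Let $\mathscr H=[a_1,a_2]\subset(0,\infty)$ and choose the balanced pair as in Theorem 3.1(c). Then $\rho_k(\mathscr H)=N_k(\mathscr H)=\theta$.*

**Proof.** Take $\phi$ to be the inverse of $z=\frac12(a_1+a_2)+\frac14(a_2-a_1)(w+1/w)$. Since $p_2$ has real coefficients, the Blaschke product belonging to $(\mathscr H,p_2)$ satisfies $b(\overline w)=\overline{b(w)}$, and hence $b(1/w)=1/b(w)$. So $b+1/b$ is a rational function of $z$ without poles in $\mathscr H$. By (2.5) it equals $r_1$.

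Along the upper unit semicircle, $\arg b$ increases by $k\pi$, starting from a multiple of $\pi$. Therefore $p_1/p_2=r_1/\Lambda_1$ takes the values $\pm\theta$ alternately at $k+1$ points of $\mathscr H$.

Suppose that other parameters gave a maximum below $\theta$. Replacing each parameter by its modulus does not increase any factor in (1.2) when $a>0$, so we may take them positive. Let $\widetilde p$ be the monic polynomial whose zeros are their reciprocals. By alternation, the nonzero polynomial

$$p_1(z)\widetilde p(-z)-\widetilde p(z)p_1(-z)$$

has at least $k$ zeros in $(a_1,a_2)$. But it is odd and of degree at most $2k-1$, so it has at most $k-1$ positive zeros. This contradiction gives $\rho_k(\mathscr H)\ge\theta$, and (1.4) completes the proof. □

## 6. Concluding remarks

(i) Without symmetry, the coefficient $2$ in (1.4) is sharp as a leading constant only. We do not know whether the term $\frac92t^3$ can be dropped for every $\mathscr H$.

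(ii) The cubic term can be dropped if the factors are changed to $(I+\overline{\omega_j}A)^{-1}(I-\omega_jA)$ and $\mathscr H$ lies in the open right half-plane. Let $\mathscr H'$ be the mirror image of $\mathscr H$ in the imaginary axis. Theorems 3.1(b) and 4.2, together with (3.2), then give the norm bound $2h(\mathscr H,\mathscr H')^{-k/2}$ whenever $W(A)\subset\mathscr H$.

(iii) By (1.4), our parameters are optimal to within the factor $2+\frac92t^2$ for both problems in (1.2). They are not claimed to be exactly optimal outside the case of Theorem 5.2.

(iv) Theorem 3.1 is an existence statement. We have not proved that balanced pairs are unique, or that the iteration $p\mapsto T_{\mathscr H}(p^S)$, with $S(z)=-z$, converges. Each step of this iteration does carry its own bound. Let $\mathscr H$ lie in the open right half-plane, let $p\in\mathscr P(\mathscr H)$ and $\widetilde p=T_{\mathscr H}(p^S)$, and let $\Lambda$ belong to $(\mathscr H,p^S)$. Take as parameters the reciprocals of the zeros of $\widetilde p$, and write $\widetilde p/\widetilde p^{\,S}=(\widetilde p/p^S)(p^S/\widetilde p^{\,S})$. Lemma 2.1(a) and von Neumann's inequality for the half-plane give

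$$\|F_{\boldsymbol\omega}(A)\|\le\frac2\Lambda\,\sup_{\operatorname{Re}z=0}\left|\frac{p(z)}{\widetilde p(z)}\right|\qquad\text{whenever }W(A)\subset\mathscr H.$$

## Appendix A. The two estimates for the Faber transform

We prove Lemma 2.1 by the double layer argument of [3,5,13]. Let $\psi:=\phi^{-1}$, fix $1<s<\min_j|w_j|$, and put $c_s:=\max_{|w|=s}|b(w)|$. Note that $c_s\to1$ as $s\to1$. Since $\mathscr K$ is convex, the analytic curve $\Gamma_s$ is convex [15, Chapter 2]; for a segment it is an ellipse. An outward normal at $\psi(w)\in\Gamma_s$ is $w\psi'(w)$.

**Proof of Lemma 2.1(a).** Let $W(A)\subset\mathscr K$. The matrix function

$$M(w):=w\psi'(w)\,(\psi(w)I-A)^{-1}$$

is holomorphic in $|w|>1$, including at infinity, where $M(\infty)=I$. For $|w|=s$ and $x=(\psi(w)I-A)y$,

$$\operatorname{Re}\,x^HM(w)x=\operatorname{Re}\left(\overline{w\psi'(w)}\;y^H(\psi(w)I-A)y\right)\ge0,$$

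because $W(A)$ lies inside the convex curve $\Gamma_s$. Hence

$$D(\varphi):=\frac1{2\pi}\left(M(se^{\imath\varphi})+M(se^{\imath\varphi})^H\right)$$

is positive semidefinite. The Laurent expansion of $M$ gives $\int_0^{2\pi}D(\varphi)\,d\varphi=2I$.

By (2.6), the mean value of $bM$ over $|w|=s$ is $r(A)-\beta I$. The Fourier series of $b(se^{\imath\varphi})$ and of $M(se^{\imath\varphi})^H$ contain only nonnegative frequencies, so the mean value of $bM^H$ is $b(0)I=\beta I$. Adding the two mean values, we obtain

$$r(A)=\int_0^{2\pi}b(se^{\imath\varphi})D(\varphi)\,d\varphi.\tag{A.1}$$

For unit vectors $x,y$, the Cauchy–Schwarz inequality now gives

$$|y^Hr(A)x|\le c_s\left(\int_0^{2\pi}x^HDx\,d\varphi\right)^{1/2}\left(\int_0^{2\pi}y^HDy\,d\varphi\right)^{1/2}=2c_s.$$

Letting $s\to1$ proves the assertion. □

**Proof of Lemma 2.1(b).** The derivation of (A.1) remains valid when $A$ is replaced by a scalar $z$ inside $\Gamma_s$, since $M$ is then holomorphic on $|w|\ge s$. It gives

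$$r(z)=\frac1\pi\int_{\Gamma_s}f(\zeta)\,d_\zeta\arg(\zeta-z).$$

Let $z$ tend to a point $z_0\in\Gamma_s$. The jump relation for the double layer potential on a smooth curve yields

$$r(z_0)=f(z_0)+\frac1\pi\int_{\Gamma_s\setminus\{z_0\}}f(\zeta)\,d_\zeta\arg(\zeta-z_0).$$

As $\Gamma_s$ is smooth and convex, $\arg(\zeta-z_0)$ is nondecreasing along $\Gamma_s\setminus\{z_0\}$, with total increase $\pi$. Thus $|g|\le c_s$ on $\Gamma_s$. By the maximum principle the same bound holds outside $\Gamma_s$. Letting $s\to1$ gives $|g|\le1$ in $\mathscr K^c$. □
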